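# Sharp PAC Bayesian bounds for mixed moving average field guided learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curato, Furat, Proietti and Ströh proved PAC Bayesian bounds for data generated by a mixed moving average field. Their bounds tend to zero only if a growing share of the frames is discarded, and their order under long-range dependence was left open. Under the same assumptions, we prove a bound that tends to zero for every fixed embedding and involves only the Kullback–Leibler divergence. For a large class of fields, we then bound the generalization gap by the term for independent data plus a multiple of the error of the sample mean. The second term does not depend on the predictors, and no Lipschitz condition is needed. For each field in this class with a non-negative kernel, we prove a matching lower bound. This gives the exact rates for spatio-temporal Ornstein–Uhlenbeck processes and for their long-range dependent mixtures with Gaussian or normal inverse Gaussian seed.

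## 1 Introduction

Mixed moving average fields (MMAF, in short) are Lévy-driven models for spatio-temporal data. They can be non-Gaussian, non-Markovian and long-range dependent. Curato, Furat, Proietti and Ströh [6] use them to guide a forecasting method. A *spatio-temporal embedding* turns the observed frames into a training data set, and a PAC Bayesian bound certifies a randomized estimator trained on it. The recent papers [4, 5] train neural networks with the bounds of [6].

Bounds for dependent data usually pay for the dependence with a smaller effective sample size. In [6], the examples are spaced far apart. In [1], a delay growing with the sample size multiplies the complexity term, and the conditional bias of the loss must be bounded almost surely. Earlier PAC Bayesian results need summable mixing coefficients [2], or boundedness or summability conditions on weak dependence coefficients [3]. For long memory, there are maximal inequalities under mixing conditions [7] and pathwise asymptotics for empirical risk minimizers with Gaussian inputs [16]. None of these works determines the generalization gap for an MMAF.

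We show that, for a large class of MMAFs, the memory does not multiply the complexity term. It is paid for once, by a term common to all predictors.

### 1.1 Setting

Let $W_i=(X_i,Y_i)\in\mathbb R^n\times\mathbb R$ be a stationary sequence of examples, and let $\mathcal H$ be a measurable space of predictors. The loss $\ell_h(w)\in[0,\epsilon]$ is jointly measurable in $(h,w)$. The loss used in [6] is the *truncated absolute loss* $\ell_h(x,y)=|h(x)-y|\wedge\epsilon$, with $h$ Lipschitz for the norm $|\cdot|_1$. The generalization error and the empirical error are
$$R(h)=\mathbb E\,\ell_h(W_1),\qquad r(h)=\frac1m\sum_{i=1}^m\ell_h(W_i).$$
We fix a reference distribution $\pi$ on $\mathcal H$ and $\delta\in(0,1)$. For a distribution $\rho\ll\pi$, we write $\rho[\cdot]$ for its expectation and set
$$\mathcal K(\rho)=KL(\rho,\pi)+\log(7/\delta).$$
Our bounds hold for all such $\rho$ at once, so they apply to every randomized estimator.

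The Type II bound of [6] states that, for fixed $\lambda>0$ and with probability at least $1-3\delta$, all $\rho$ satisfy
$$|\rho[R]-\rho[r]|\le\frac{KL(\rho,\pi)+\log(1/\delta)}{\lambda m}+\frac{\lambda\epsilon^2}{2}+\Big(\frac{\epsilon\,\pi[\theta(1)]}{\delta}\big(\chi^2(\rho,\pi)+1\big)\Big)^{1/2}.\tag{1}$$
Here $\theta(1)$ is a weak dependence coefficient of the losses, which is estimated in terms of $Lip(h)$. The last term does not decrease with $m$, and $\chi^2+1\ge e^{KL}$. The Type I bound of [6] avoids $\chi^2$, but it is only logarithmic in the number of frames when the coefficients decay like a power.

### 1.2 Contributions and Outline

Theorem 3.1 works under the assumptions of [6]. It replaces the last term of (1) by one that grows like $\sqrt{KL}$ and vanishes as $m\to\infty$.

Our main result, Theorem 3.5, needs a regularity assumption on the field. It gives
$$|\rho[R]-\rho[r]|\le\epsilon\sqrt{k\,\mathcal K(\rho)/m}+C\epsilon\,\omega_m(\delta).$$
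The constants $k$ and $C$ do not depend on $m$ or $\mathcal H$, and $\omega_m(\delta)$ measures the error of the sample mean of the field. Theorem 3.8 shows that both terms are necessary.

The table compares the rates for $N$ frames, $d=1$, and a class of $e^K$ predictors with $1\le K\le N$. The exponent $\gamma$ is the decay rate of the covariance, and the models are defined in Section 2.2. The middle column is (1) optimized over the embedding, with the estimates of $\theta(1)$ from [6], bounded Lipschitz constants and fixed $\delta$. The last column is an upper bound at fixed $\delta$, and it is the exact worst-case order in expectation.

| Field | Bound (1) | This paper |
|---|---|---|
| STOU | $\sqrt{K(K+\log N)/N}$ | $\sqrt{K/N}$ |
| MSTOU, $\gamma>1$, Gaussian or NIG | $e^{K/(2+\gamma)}(K/N)^{\gamma/(4+2\gamma)}$ | $\sqrt{K/N}$ |
| MSTOU, $\gamma<1$, Gaussian | as above | $\sqrt{K/N}+N^{-\gamma/2}$ |
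| MSTOU, $\gamma<1$, NIG | as above | $\sqrt{K/N}+N^{-\gamma/(1+\gamma)}$ |

These results address two questions raised in [6]: how large the gap is under long-range dependence, and whether $Lip(h)$ must appear. The Lipschitz constant can be removed for regular fields, but not for all MMAFs (Example 3.7).

Several ideas come from earlier work. Hall and Hart [13] found an additive sample-mean term in kernel density estimation, and the reduction principle of Dehling and Taqqu [9] is a related asymptotic statement. The split into a martingale and a smooth remainder is used for linear processes in [19], and the delayed martingale appears in [1]. Bounding a smoothed total variation distance by a weighted $L^2$ norm follows [10]. Lemma A.1 is a case of the convex concentration method of [14]. Lemma A.2 extends a first-moment estimate of [15] to non-linear functionals.

Section 2 introduces the fields and the coefficient $\omega_m(\delta)$. Section 3 states the bounds, and Section 4 evaluates them for STOU and MSTOU processes. Appendix A contains the inequalities for functionals of a Lévy basis, and Appendix B contains the proofs.

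## 2 Mixed moving average fields

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to constant factors. We write $X\le_{cx}X'$ if $\mathbb EJ(X)\le\mathbb EJ(X')$ for all convex $J$.

For $\delta\in(0,1]$, the expected shortfall
$$ES_\delta(X)=\inf_{x\in\mathbb R}\{x+\delta^{-1}\mathbb E(X-x)_+\}$$
is the average of the upper $\delta$-fraction of the quantiles of $X$. It is subadditive, positively homogeneous and monotone for $\le_{cx}$. It satisfies $\mathbb P(X>ES_\delta(X))\le\delta$ and $\mathbb EX\le ES_\delta(X)\le(\mathbb E|X|^j/\delta)^{1/j}$ for $j=1,2$.

### 2.2 Definition and properties of MMAF

Let $d\ge1$, and let $\varpi$ be a probability measure on a parameter space $H$. Equip $I=H\times\mathbb R\times\mathbb R^d$ with the measure $\Pi=\varpi\otimes\mathrm{Leb}$, and write $\|\cdot\|$ for the norm of $L^2(\Pi)$. A centered, square integrable Lévy basis acts on $g\in L^2(\Pi)$ by
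$$\Lambda(g)=\sigma G(g)+\int y\,g(z)\,\tilde\eta(dz,dy).$$
Here $G$ is Gaussian white noise with control measure $\Pi$. The Poisson measure $\eta$ is independent of $G$ and has intensity $\mu=\Pi\otimes\nu$, where $\nu$ is the Lévy measure, and $\tilde\eta=\eta-\mu$. The variance of the Lévy seed is $v_\Lambda=\sigma^2+\int y^2\nu(dy)$.

For $c>0$, the cone-shaped ambit sets are $A_t(x)=\{(s,\xi):|x-\xi|\le c(t-s)\}$. The MMAF with kernel $f$ is
$$Z_t(x)=\Lambda(f_{t,x}),\qquad f_{t,x}(A,s,\xi)=f(A,t-s,x-\xi)\,1_{A_t(x)}(s,\xi).$$

**Assumption 2.1.** $0<v_\Lambda<\infty$ and $0<\|f_{0,0}\|<\infty$.

This is the assumption of [6] for a centered, non-constant field, and it holds throughout.

**Example 2.2.** The choice $H=(0,\infty)$ and $f(A,s,\xi)=e^{-As}$ gives the mixed spatio-temporal Ornstein–Uhlenbeck (MSTOU) process [17]. If $\varpi$ is a point mass, it gives the STOU process. The seeds simulated in [6] are Gaussian and normal inverse Gaussian (NIG).

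### 2.3 The sample-mean coefficient

Fix a pixel $x^*$ and times $t_i=ia$, where $a>0$.

**Definition 2.3.** Let $\bar f_m=\frac1m\sum_{i=1}^m|f_{t_i,x^*}|$ and $\bar Z_m=\Lambda(\bar f_m)$. We set
$$\omega_m(\delta)=ES_\delta(|\bar Z_m|),\qquad\omega_m=\mathbb E|\bar Z_m|,\qquad\sigma_m^2=Var(\bar Z_m).$$

If $f\ge0$, then $\bar Z_m$ is the sample mean of $Z_{t_1}(x^*),\dots,Z_{t_m}(x^*)$. We always have $\omega_m\le\omega_m(\delta)\le\sigma_m/\sqrt\delta$. Moreover $\sigma_m\to0$, because the translates of a square integrable function tend weakly to zero.

## 3 Mixed moving average field guided learning

### 3.1 Pre-processing the frames

We use the embedding of [6]. The frames are $h_t$ apart, and $a=a_th_t$, $p=p_th_t$ for positive integers $a_t,p_t$. The examples are
$$Y_i=Z_{t_i}(x^*),\qquad X_i=\big(Z_{t_i-p_j}(x_j)\big)_{j=1}^n,$$
where $n\ge1$, $p_j\in\{h_t,\dots,p_th_t\}$ and $|x_j-x^*|\le cp_j$. We give the output the lag $p_0=0$. We drop the restriction $a_t>p_t$ of [6], so the examples may overlap. With $a_t=1$, the $N$ frames give $m=N-p_t$ examples.

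Let $\mathcal F_t$ be generated by $\Lambda$ on $H\times A_t(x^*)$. Write $W_i=\Lambda(b_i)$ with $b_i:I\to\mathbb R^{n+1}$. This vector is $\mathcal F_{t_i}$-measurable. For a delay $\tau>0$, put
$$k=\lceil\tau/a\rceil,\qquad b_i^-=b_i1_{H\times A_{t_i-\tau}(x^*)},\qquad U_i=\Lambda(b_i^-).$$
Then $W_i-U_i$ is independent of $\mathcal F_{t_i-\tau}$, and its law does not depend on $i$. We split the gap into a martingale part $M$ and a residual part $\Delta$:
$$r(h)-R(h)=M(h)+\Delta(h),\qquad\Delta(h)=\frac1m\sum_{i=1}^m\mathbb E[\ell_h(W_i)\mid\mathcal F_{t_i-\tau}]-R(h).\tag{2}$$

### 3.2 PAC Bayesian bounds for MMAF generated data

Put $g^-=\frac1m\sum_{i=1}^m|b_i^-|_1$ and $s_m=\sqrt{v_\Lambda}\,\|g^-\|$.

**Theorem 3.1 (PAC Bayesian bound, Type III).** *Consider the truncated absolute loss, and let $L_h=\max(1,Lip(h))$. For all $a,\tau>0$ and $m\ge1$, with probability at least $1-3\delta$, all $\rho$ satisfy*
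$$|\rho[R]-\rho[r]|\le\epsilon\sqrt{\frac{k\,\mathcal K(\rho)}m}+s_m\,\rho[L_h^2]^{1/2}\Big(5\sqrt{\mathcal K(\rho)}+\frac1{\sqrt\delta}\Big).$$

**Remark 3.2.** Let $\tilde\theta(u)^2=v_\Lambda\|f_{0,0}1_{\{s\le-u\}}\|^2$. The quantity $\tilde\theta(u)$ is at most the coefficient $\tilde\theta_{lex}(u)$ used in [6] to estimate $\theta(1)$. The triangle inequality and translation invariance give
$$s_m\le(n+1)\min\{\sigma_m,\tilde\theta(\tau-p)\}.$$
Take $\tau=a$ and bounded Lipschitz constants. The residual term of (1) is then of order $(\tilde\theta_{lex}(\chi^2+1)/\delta)^{1/2}$, whereas ours is at most of order $\tilde\theta_{lex}(\sqrt{KL}+\delta^{-1/2})$. Ours also tends to zero for fixed $a$.

To remove both $L_h$ and $\mathcal K(\rho)$ from the residual term, we let the recent noise smooth the loss. Let
$$\vartheta(u)=\tfrac12\sigma^2u^2+\int(1-\cos uy)\,\nu(dy).$$

**Assumption 3.3.** The kernel $f_{0,0}$ is bounded, $\int|y|^q\nu(dy)<\infty$ for some $q\ge2$, and one of the following holds.

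- (a) $\vartheta(u)/\log|u|\to\infty$ as $|u|\to\infty$ (the Hartman–Wintner condition), and $q>n+1$.
- (b) $Z$ is an MSTOU process, and $q>\min\{p_t+1,\#\operatorname{supp}\varpi\}$.

Case (a) covers every bounded kernel with a Gaussian or NIG seed. Case (b) allows any seed with enough moments, including compound Poisson seeds. For an STOU process, (b) holds with $q=2$, so it adds nothing to Assumption 2.1.

**Proposition 3.4.** *Under Assumption 3.3, there are $\tau>0$ and a subspace $V\subset\mathbb R^{n+1}$ with $\dim V<q$ such that the following hold.*

1. *$b_i^-\in V$ almost everywhere.*
2. *$W_i-U_i$ has the law of $\Xi+\Xi'$, where $\Xi$ and $\Xi'$ are independent and $\Xi\in V$.*
3. *$\Xi$ has a bounded $C^2$ density $\varphi$ on $V$ with bounded first and second derivatives, and*
$$\int_V(\varphi^2+|\nabla\varphi|^2)(1+|v|)^q\,dv<\infty.\tag{3}$$

*In case (b), any $\tau>2p$ works if $\sigma>0$ or $\nu(\mathbb R)=\infty$.*

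From now on, $\tau$ is this delay whenever Assumption 3.3 holds. It does not depend on $a$ or $m$.

**Theorem 3.5 (PAC Bayesian bound, Type IV).** *Let Assumption 3.3 hold. There is a constant $C$, depending only on the field, the input sites and $\tau$, with the following property. For all $a>0$ and $m\ge1$, every class $\mathcal H$, every loss with values in $[0,\epsilon]$, and every $\pi$ and $\delta$,*
$$\mathbb P\Big\{\forall\rho:\ |\rho[R]-\rho[r]|\le\epsilon\sqrt{\frac{k\,\mathcal K(\rho)}m}+C\epsilon\,\omega_m(\delta)\Big\}\ge1-2\delta.$$

**Corollary 3.6 (Randomized Gibbs estimator).** *Let $d\bar\rho\propto e^{-\lambda r}d\pi$ with $\lambda>0$. On the event of Theorem 3.5,*
$$\bar\rho[R]\le\inf_\rho\Big\{\rho[R]+\frac{2\mathcal K(\rho)}\lambda\Big\}+\frac{\lambda k\epsilon^2}{2m}+2C\epsilon\,\omega_m(\delta).$$

The estimator of [6] corresponds to $\lambda=\sqrt m$. The next example shows that Assumption 2.1 alone is not enough for Theorem 3.5.

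**Example 3.7.** Let $\sigma=0$, let $\nu$ be the unit mass at $1$, and let $a=h_t=1$. For $j\ge1$, set $f(s,\xi)=\lambda_j$ if $j\le s<j+1$ and $|\xi|\le c$. Set $f=0$ elsewhere. Up to centering, $Z_t(x^*)=\sum_j\lambda_jP_{t-j}$ with i.i.d. Poisson variables $P_t$.

Choose rationally independent $\lambda_j>0$ decreasing so fast that
$$\sum_{i>j}i\lambda_i<\min\Big\{\Big|\sum_{i\le j}n_i\lambda_i\Big|:\ (n_i)\in\mathbb Z^j\setminus\{0\},\ \max_i|n_i|\le j\Big\}\quad\text{for all }j.$$
Almost surely $P_{t-j}\le j-1$ for all large $j$. Hence the input $X_t=Z_{t-1}(x^*)$ measurably determines $P_{t-2},P_{t-3},\dots$

Let $E_t$ be the event that $P_{t-2}+\dots+P_{t-J}$ exceeds its mean. On $E_t$, let $h$ predict the value that $Y_t$ takes when $P_{t-1}=0$. Off $E_t$, let $h$ predict a constant at least $\epsilon$ below the lower bound of $Y_t$. Then $R(h)\le\epsilon(1-\mathbb P(E_1)\mathbb P(P_0=0))$.

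As $J\to\infty$, both $\mathbb P(E_1)$ and the probability that none of $E_1,\dots,E_m$ occurs tend to $1/2$. On the latter event, $r(h)=\epsilon$. So for every $m$, a single predictor has a gap of constant order with probability at least $1/3$, although $\sigma_m=O(m^{-1/2})$. By approximation in probability, the predictor can be taken Lipschitz.

### 3.3 Optimality

For the truncated absolute loss, let
$$\mathcal G_m(K)=\sup_{\mathcal H}\ \mathbb E\max_{h\in\mathcal H}|R(h)-r(h)|,$$
where $\mathcal H$ ranges over the sets of at most $2^K$ Lipschitz predictors.

**Theorem 3.8.** *Let Assumption 3.3 hold and $f\ge0$. Fix the embedding and $\epsilon$. Then, uniformly over all integers $1\le K\le m$,*
$$\mathcal G_m(K)\asymp\sqrt{K/m}+\mathbb E|\bar Z_m|.$$
*The lower bound by $\mathbb E|\bar Z_m|$ is attained by two constant predictors that do not depend on $m$.*

A Dirac mass on such a class has $KL\le K\log2$ with respect to the uniform distribution. Thus both terms of Theorem 3.5 have the correct order in expectation, for each individual field.

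## 4 Rates for STOU and MSTOU processes

In this section the embedding is fixed, and the constants may depend on it.

**Corollary 4.1.** *For every STOU process with finite variance, with probability at least $1-2\delta$, all $\rho$ satisfy $|\rho[R]-\rho[r]|\le C\epsilon\sqrt{\mathcal K(\rho)/m}$.*

This is the bound for independent data, even if the seed has heavy tails. It is in line with the sub-Gaussian concentration known for geometrically ergodic Markov chains [8].

Now let $Z$ be an MSTOU process whose mixing law $\varpi$ is Gamma with shape $\alpha>d+1$ and rate $\beta$. Put $\gamma=\alpha-d-1$. The temporal covariance is proportional to $\int A^{-d-1}e^{-At}\varpi(dA)$, and hence to $(\beta+t)^{-\gamma}$. Therefore
$$\sigma_m^2\asymp m^{-1}\ \ (\gamma>1),\qquad\sigma_m^2\asymp m^{-1}\log(2m)\ \ (\gamma=1),\qquad\sigma_m^2\asymp m^{-\gamma}\ \ (\gamma<1).$$
For a Gaussian seed, $\omega_m(\delta)\asymp\sigma_m\sqrt{\log(2/\delta)}$. Jumps can improve the rate in $m$, but they force a polynomial dependence on $\delta$.

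**Proposition 4.2.** *Let Assumption 3.3(b) hold, with $\gamma<1$, $\sigma=0$ and $\int|y|^{1+\gamma}\nu(dy)<\infty$. Then*
$$\omega_m(\delta)\le C(m^\gamma\delta)^{-1/(1+\gamma)}.$$
*Moreover, for the truncated absolute loss there are a constant predictor $h$ and $c_1>0$ such that*
$$\mathbb P\big\{|R(h)-r(h)|>c_1(m^\gamma\delta)^{-1/(1+\gamma)}\big\}\ge\delta\quad\text{whenever }m^{-\gamma}/c_1\le\delta\le c_1.$$

NIG seeds satisfy these conditions. The exponents $\gamma/2$ and $\gamma/(1+\gamma)$ agree with those in the limit theorems for integrated supOU processes [11].

## 5 Conclusions

MMAF-guided learning is consistent without discarding frames. For regular fields with a non-negative kernel, the worst-case expected gap is, up to constants, the gap for independent data plus the error of the sample mean. In particular, a class of $e^K$ predictors generalizes whenever $K=o(N)$, however long the memory is. For MSTOU processes, (1) guarantees this only for $K=O(\log N)$.

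The constants in Theorem 3.1 are explicit. The constant in Theorem 3.5 is not computed numerically, and it may grow quickly with $\dim V$. We do not know whether the moment conditions of Assumption 3.3 are minimal.

## Appendix A. Functionals of a Lévy basis

Let $F=\Theta(\Lambda(b))$, where $b$ is vector-valued and square integrable and $\Theta$ is Lipschitz. Adding a point $(z,y)$ to $\eta$ changes $F$ by
$$D_{z,y}F=\Theta(\Lambda(b)+yb(z))-F.$$
For $g\in L^2(\Pi)$, we call $F$ *$(g,\kappa)$-Lipschitz* if
$$|\Theta(u+yb(z))-\Theta(u)|\le\kappa(z,y)\le|y|g(z)\quad\text{for all }u,y\text{ and a.e. }z.$$
Averaging $F$ over $G$, or over a part of $\eta$, replaces $\Theta$ by an average of its translates. This preserves the inequality. All statements below therefore apply to such averages, with $\sigma$ set to zero or $\mu$ restricted accordingly.

We use the following standard facts. The Gaussian Poincaré inequality and its Poisson version [12, Theorem 18.7] give, for $\Theta\in C^1$,
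$$Var(F)\le\sigma^2\int\mathbb E\langle\nabla\Theta(\Lambda(b)),b(z)\rangle^2\,\Pi(dz)+\int\mathbb E(D_{z,y}F)^2\,d\mu.\tag{4}$$
By mollification, $Var(F)\le\sigma^2\|g\|^2+\mu(\kappa^2)$ for every $(g,\kappa)$-Lipschitz $F$.

The Mecke formula [12, Theorem 4.1] states that $\mathbb E\int\Phi(\eta,x)\,\eta(dx)=\int\mathbb E\,\Phi(\eta+\delta_x,x)\,\mu(dx)$ for $\Phi\ge0$. It implies
$$Cov(F,\tilde\eta(\psi))=\int\psi\,\mathbb E[DF]\,d\mu,\qquad\psi\in L^2(\mu).\tag{5}$$

Finally, let $\mu(B)<\infty$, and let $F^B$ be $F$ averaged over the restriction $\eta|_B$. Removing the points in $B$ and inserting those of an independent copy gives
$$|F-F^B|\le\eta(\kappa1_B)+\mu(\kappa1_B).\tag{6}$$

**Lemma A.1.** *Let $F$ be $(g,\kappa)$-Lipschitz, and let $\eta^\circ,\Lambda^\circ$ be independent copies of $\eta,\Lambda$. Then*
$$F-\mathbb EF\le_{cx}\sigma G(g)+\tilde\eta(\kappa)-\tilde\eta^\circ(\kappa)\qquad\text{and}\qquad F-\mathbb EF\le_{cx}\Lambda(g)-\Lambda^\circ(g).$$

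*Proof.* Both sides are centered, so it suffices to test the functions $(x-x_0)_+$. After mollifying, we may assume that $\Theta$ and the convex test function $J$ are smooth, with bounded derivatives of every positive order.

Let $(\mathsf U_t)$ and $(\mathsf T_t)$ be Lévy processes. At time 1, let the first have the law of $\Lambda(b)$ and the second the law of the first right-hand side. Put
$$\Theta_t(u)=\mathbb E\,\Theta(u+\mathsf U_{1-t})-\mathbb EF,\qquad J_t(x)=\mathbb EJ(x+\mathsf T_{1-t}).$$
The process $\Theta_t(\mathsf U_t)$ is a square integrable martingale starting at zero. Write $x=\Theta_t(\mathsf U_t)$ and $D=\Theta_t(\mathsf U_t+yb(z))-x$. By Itô's formula, the drift of $J_t(\Theta_t(\mathsf U_t))$ is
$$\frac{\sigma^2}2J_t''(x)\int\big(\langle\nabla\Theta_t,b\rangle^2-g^2\big)d\Pi+\int\big[Q_t(D)-Q_t(\kappa)-Q_t(-\kappa)\big]d\mu,$$
where $Q_t(u)=J_t(x+u)-J_t(x)-uJ_t'(x)$.

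The first term is non-positive because $|\langle\nabla\Theta_t,b\rangle|\le g$. The second is non-positive because $|D|\le\kappa$ and $Q_t$ is convex and non-negative. Since $J_t'$ is bounded, the local martingale part is a martingale. Hence $\mathbb EJ(F-\mathbb EF)\le J_0(0)=\mathbb EJ(\mathsf T_1)$.

For the second claim, take $\kappa=|y|g$. Then $\Lambda(g)-\Lambda^\circ(g)$ has the law of $\mathsf T_1$ plus an independent centered Gaussian variable. ∎

Let $\Psi(x)=\min(x^2,x)$ for $x\ge0$. It satisfies
$$\Psi(u)\Psi(x)\le\Psi(ux)\le\max(u,u^2)\Psi(x).\tag{7}$$

**Lemma A.2.** *Let $F$ be $(g,\kappa)$-Lipschitz, and suppose that $|\mathbb E[DF]|\ge c_0\kappa$ on a set $Q$, with $c_0>0$. Then $\int_Q\Psi(\kappa/l)\,d\mu\le1$ for every positive $l\ge5c_0^{-2}\,\mathbb E|F-\mathbb EF|$.*

*Proof.* We may assume $\kappa1_Q\ne0$, and choose $l_0$ with $\int_Q\Psi(\kappa/l_0)\,d\mu=1$. Replace $F$ by its conditional expectation given $\eta|_Q$. This preserves $\mathbb E[DF]$ on $Q$ and does not increase $\mathbb E|F-\mathbb EF|$.

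Put $T=\tilde\eta(\psi)$, where $\psi=\operatorname{sign}(\mathbb E[DF])\min(\kappa/l_0,1)1_Q$. Then $\mathbb ET^2\le1$ and $\mathbb ET^4=3\mu(\psi^2)^2+\mu(\psi^4)\le4$. By (5), $Cov(F,T)\ge c_0l_0$.

Let $B=Q\cap\{\kappa>l_0\}$. Then $\mu(\kappa1_B)\le l_0$ and $Var(F^B)\le l_0^2$. By the Mecke formula,
$$\mathbb E[\eta(\kappa1_B)T^2]=\int_B\kappa\,\mathbb E(T+\psi)^2\,d\mu\le2l_0.$$
So (6) gives $\mathbb E[|F-\mathbb EF|T^2]\le2l_0+2l_0+l_0$. By Cauchy–Schwarz,
$$c_0^2l_0^2\le\mathbb E|F-\mathbb EF|\cdot\mathbb E[|F-\mathbb EF|T^2]\le5l_0\,\mathbb E|F-\mathbb EF|.$$
Thus $l\ge l_0$, which proves the claim. ∎

We also need to compare large jumps with bounded ones. Let $\nu\neq0$ have a finite moment of order $q\ge2$, and put $\hat y=\max(|y|,|y|^{q/2})$. Fix $y_0\ge1$ with $\nu([-y_0,y_0])>0$. Then
$$\int\Psi(\hat yx)\,\nu(dy)\le C\int_{|y|\le y_0}\Psi(|y|x)\,\nu(dy)\qquad\text{for all }x\ge0.\tag{8}$$
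Indeed, $\hat y\le C|y|$ on $[-y_0,y_0]$. By (7), the remaining part of the left side is at most $\Psi(x)\int\hat y^2d\nu$. Again by (7), the integral on the right is at least $\Psi(x)\int_{|y|\le y_0}\Psi(|y|)\,d\nu$.

## Appendix B. Proofs

For $z=(A,s,\xi)$, we use the travel time $\zeta=|\xi-x^*|/c$ and the entry time $s'=s+\zeta$. Then $(s,\xi)\in A_t(x^*)$ if and only if $s'\le t$. After integrating out the angles, Lebesgue measure becomes $C_d\zeta^{d-1}d\zeta\,ds'$. If $\nu=0$, all jump terms below are absent.

### B.1 Proofs of Section 3.2

**Lemma B.1.** *For every $h$, $\mathbb E\exp(mM(h)^2/(k\epsilon^2))\le\sqrt2$. With probability at least $1-\delta$, all $\rho$ satisfy $|\rho[M]|\le\epsilon\sqrt{k\mathcal K(\rho)/m}$.*

*Proof.* Since $t_{i-k}\le t_i-\tau$, the terms $\ell_h(W_i)-\mathbb E[\ell_h(W_i)\mid\mathcal F_{t_i-\tau}]$ are martingale differences along each residue class modulo $k$. Apply Hölder's inequality across the classes and Hoeffding's lemma within each class. This gives $\mathbb Ee^{\lambda M(h)}\le e^{\lambda^2k\epsilon^2/(8m)}$ for all real $\lambda$.

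Averaging over $\lambda\sim\mathcal N(0,2m/(k\epsilon^2))$ proves the first claim. The second follows from the inequalities of Markov and Jensen and the Donsker–Varadhan inequality $\rho[\Phi]\le KL(\rho,\pi)+\log\pi[e^\Phi]$. ∎

**Proof of Theorem 3.1.** Write $s=s_m$. If $s=0$, then $\Delta=0$, so assume $s>0$. The loss $\ell_h$ is $L_h$-Lipschitz for $|\cdot|_1$. Hence $F_h=\Delta(h)/L_h$ is centered and $(g^-,\kappa)$-Lipschitz, with $\kappa=|y|g^-$ independent of $h$.

*Large jumps.* For $j\ge1$, let $B_j=\{\kappa>s/\sqrt j\}$. Since $\mu(\kappa^2)\le s^2$, we have $\mu(\kappa1_{B_j})\le s\sqrt j$. Let $S=\sup_j|\tilde\eta(\kappa1_{B_j})|$. The sets $B_j$ increase, so Kolmogorov's maximal inequality gives $S\le s/\sqrt\delta$ with probability at least $1-\delta$. By (6), for all $h$ and $j$,
$$|F_h|\le|F_h^{B_j}|+2s\sqrt j+S.\tag{9}$$

*Small jumps.* We have $2(\cosh x-1)\le1.1x^2$ for $|x|\le1$. So Lemma A.1 with $\lambda=\pm\sqrt j/s$ yields
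$$\log\mathbb E\exp(\lambda F_h^{B_j})\le\tfrac12\lambda^2\sigma^2\|g^-\|^2+2\int_{B_j^c}(\cosh\lambda\kappa-1)\,d\mu\le1.1j.$$
Therefore
$$\Gamma(h)=\sum_{j\ge1}\exp\big(\sqrt j\,|F_h^{B_j}|/s-2j\big)\quad\text{satisfies}\quad\mathbb E\,\Gamma(h)\le\frac2{e^{0.9}-1}<1.4.$$

*Choice of the level.* Take $j(h)=\max\{1,\lceil\log\Gamma(h)\rceil\}$. Then $|F_h^{B_{j(h)}}|\le3s\sqrt{j(h)}$, and (9) gives $|F_h|\le5s\sqrt{j(h)}+S$. Also $\mathbb Ee^{j(h)}\le e(1+\mathbb E\Gamma(h))<7$.

By the Markov and Donsker–Varadhan inequalities, with probability at least $1-\delta$ all $\rho$ satisfy $\rho[j]\le\mathcal K(\rho)$. Cauchy–Schwarz then gives
$$\rho[|\Delta|]\le\rho[L_h^2]^{1/2}\big(5s\sqrt{\mathcal K(\rho)}+S\big).$$
We conclude by (2), Lemma B.1 and a union bound. ∎

**Proof of Proposition 3.4.** We work with $i=0$ and take $\Xi=\Lambda(b_01_E)$ for a set $E$ on which $b_0\in V$. Its characteristic function has modulus $e^{-\Phi(u)}$, where $\Phi(u)=\int_E\vartheta(\langle u,b_0\rangle)\,d\Pi$. We first arrange that
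$$\liminf_{u\in V,\ |u|\to\infty}\Phi(u)/\log|u|>\dim V+2.\tag{10}$$
By compactness, it is enough to bound the lower limit uniformly along sequences for which $u/|u|$ converges to a unit vector $u_*\in V$.

*Case (a).* Let $V$ be the range of the matrix $\int b_0b_0^\top d\Pi$. Take $E=H\times(A_0(x^*)\setminus A_{-\tau}(x^*))$ and $\Xi'=0$. For large $\tau$, the matrix $\int_Eb_0b_0^\top d\Pi$ is positive definite on $V$. So $\langle u_*,b_0\rangle\ne0$ on a subset of $E$ of positive measure. By Fatou's lemma, the lower limit in (10) is infinite.

*Case (b).* The cone $A_{-2p}(x^*)$ lies in the cone of every site of $W_0$, because $|x_j-x^*|\le cp_j\le c(2p-p_j)$. On this cone,
$$b_0(A,s,\xi)=e^{As}v(A),\qquad v(A)=(e^{Ap_j})_j.$$
Let $V$ be the span of $\{v(A):A\in\operatorname{supp}\varpi\}$. Its dimension is at most $\min\{p_t+1,\#\operatorname{supp}\varpi\}$. For $\tau>2p$, take $E=\{-\tau<s'\le-2p\}$ and $\Xi'=\Lambda(b_01_{\{s'>-2p\}})$.

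The function
$$u_*\mapsto\int A^{-1}1\{\langle u_*,v(A)\rangle\ne0\}\,\varpi(dA)$$
is positive and lower semicontinuous on the unit sphere of $V$. It therefore has a lower bound $c_2>0$. If $\sigma>0$, the Gaussian part of $\Xi$ is non-degenerate on $V$, and (10) follows.

Otherwise, restrict the integral defining $\Phi$ to $\zeta\ge1$, where $\zeta^{d-1}\ge1$. As $|x|\to\infty$,
$$\int_1^\infty\big(1-\cos(xe^{-A\zeta})\big)\,d\zeta\sim A^{-1}\log|x|.$$
By Fatou's lemma, the lower limit in (10) is at least $C_d(\tau-2p)\nu(\mathbb R)c_2$. This exceeds $\dim V+2$ for large $\tau$. It does so for every $\tau>2p$ if $\nu(\mathbb R)=\infty$.

*Conclusion.* By (10) and Fourier inversion, $\Xi$ has a bounded $C^2$ density $\varphi$ with bounded first and second derivatives. Since $\varphi\ge0$, Taylor's formula gives $|\nabla\varphi|^2\le2\|\nabla^2\varphi\|_\infty\,\varphi$. So the integral in (3) is at most $C\,\mathbb E(1+|\Xi|)^q$. This is finite by [18, Theorem 25.3], because $\int|yb_0|^qd\mu<\infty$. For the same reason, $\mathbb E|U_i|^q<\infty$. ∎

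**Proof of Theorem 3.5.**

*Step 1: a residual common to all predictors.* Put
$$\bar\varphi=\frac1m\sum_{i=1}^m\varphi(\cdot-U_i),\qquad\Delta^*=\tfrac12\|\bar\varphi-\mathbb E\bar\varphi\|_{L^1(V)}.$$
By Proposition 3.4, $\Delta(h)=\int_V\tilde\ell_h\,(\bar\varphi-\mathbb E\bar\varphi)$, where $\tilde\ell_h(v)=\mathbb E\,\ell_h(v+\Xi')\in[0,\epsilon]$. Both $\bar\varphi$ and $\mathbb E\bar\varphi$ are probability densities, so
$$\sup_h|\Delta(h)|\le\epsilon\Delta^*.\tag{11}$$
By (2) and Lemma B.1, it remains to prove $ES_\delta(\Delta^*)\le C\omega_m(\delta)$.

*Step 2: comparison with the sample mean.* Let $g=\frac1m\sum_i|b_i|_1$. This is a sum of $n+1$ translates of $\bar f_m$. Jensen's inequality gives $\mathbb E|\sigma G(\bar f_m)|\le\omega_m$. Lemma A.2, applied to $F=\bar Z_m$ with $c_0=1$, gives $\int\Psi(|y|\bar f_m/(5\omega_m))\,d\mu\le1$. Using (7), (8) and $\Psi(\sum_{j=0}^nu_j)\le(n+1)^2\sum_j\Psi(u_j)$, we obtain
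$$\sigma\|g\|\le C\omega_m,\qquad\int\Psi(\hat yg/\omega_m)\,d\mu\le C.\tag{12}$$

*Step 3: the mean of $\Delta^*$.* Let $w(v)=(1+|v|)^{q/2}$ and $\|\psi\|_w^2=\int_V\psi^2w^2$. Since $q>\dim V$, Cauchy–Schwarz gives $\|\psi\|_{L^1}\le C\|\psi\|_w$. From (3) and $w(u+v)\le w(u)w(v)$, we get, for $u,v\in V$,
$$\|\varphi(\cdot-u-v)-\varphi(\cdot-u)\|_{L^1}\le\min(2,C|v|),\tag{13}$$
$$\|\varphi(\cdot-u-v)-\varphi(\cdot-u)\|_w\le Cw(u)\max(|v|,|v|^{q/2}).\tag{14}$$
For (14), integrate the gradient if $|v|\le1$, and use the triangle inequality otherwise.

The kernel is bounded and $q\ge2$, so (14) gives
$$\|D_{z,y}\bar\varphi\|_w\le\frac{C\hat y}m\sum_iw(U_i)\,|b_i^-(z)|.$$
Since $\mathbb E\,w(U_i)^2<\infty$, Minkowski's inequality yields $\mathbb E\|D_{z,y}\bar\varphi\|_w^2\le C\hat y^2g(z)^2$. In the same way,
$$\mathbb E\Big\|\frac1m\sum_i\langle\nabla\varphi(\cdot-U_i),b_i^-(z)\rangle\Big\|_w^2\le Cg(z)^2.$$

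Let $B=\{\hat yg>\omega_m\}$, and let $\bar\varphi_B$ be the conditional expectation of $\bar\varphi$ given $\eta|_B$. Apply (4) to $\bar\varphi(v)$ conditionally on $\eta|_B$, and integrate against $w(v)^2dv$. With (12), this gives
$$\mathbb E\|\bar\varphi-\bar\varphi_B\|_w^2\le C\big(\sigma^2\|g\|^2+\mu(\hat y^2g^2 1_{B^c})\big)\le C\omega_m^2.$$
By (13), each point of $\eta|_B$ changes $\bar\varphi_B$ by at most $C|y|g(z)$ in $L^1$. Comparing with the empty configuration and using (12) again,
$$\mathbb E\|\bar\varphi_B-\mathbb E\bar\varphi\|_{L^1}\le C\mu(|y|g1_B)\le C\omega_m.$$
Together, these bounds give
$$\mathbb E\Delta^*\le C\omega_m.\tag{15}$$

*Step 4: deviations.* By (13), $\Delta^*$ is $(Cg,\kappa^*)$-Lipschitz with
$$\kappa^*(z,y)=\frac1m\sum_{i=1}^m\min\{1,C|y|\,|b_i^-(z)|_1\}.\tag{16}$$
Lemma A.1 gives $\Delta^*-\mathbb E\Delta^*\le_{cx}C(\Lambda(g)-\Lambda^\circ(g))$. The variable $\Lambda(g)$ is a sum of $n+1$ variables distributed as $\bar Z_m$. By subadditivity and (15),
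$$ES_\delta(\Delta^*)\le\mathbb E\Delta^*+2C(n+1)\,\omega_m(\delta)\le C\omega_m(\delta).$$
No constant in this proof depends on $a$, $m$, $\delta$ or the loss. ∎

**Proof of Corollary 3.6.** We have $\epsilon\sqrt{k\mathcal K/m}\le\mathcal K/\lambda+\lambda k\epsilon^2/(4m)$, and $\bar\rho$ minimizes $\rho[r]+KL(\rho,\pi)/\lambda$. Apply Theorem 3.5 to $\bar\rho$, use this minimality, and apply the theorem again to $\rho$. ∎

### B.2 Proof of Theorem 3.8

*Upper bound.* By Lemma B.1 and Jensen's inequality, $\mathbb E\max_h|M(h)|\le\epsilon\sqrt{k\log(2^K\sqrt2)/m}$. Now use (11) and (15).

*Lower bound by $\omega_m$.* Identify $\theta\in\mathbb R$ with a constant predictor. The function $R(\theta)$ is continuous and tends to $\epsilon$ as $\theta\to\pm\infty$. Also $R(\theta_0)<\epsilon$ for some $\theta_0$.

For small $\lambda>0$, the function $R(\theta)+\lambda\arctan\theta$ therefore attains its minimum over $(-\infty,\theta_0]$ at some point $\theta_+$. Thus $R(\theta_+-v)-R(\theta_+)\ge\lambda(\arctan\theta_+-\arctan(\theta_+-v))$ for $v\ge0$. The reflected argument gives a point $\theta_-$. So for some $c_0>0$,
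$$R(\theta_\pm\mp v)-R(\theta_\pm)\ge c_0v\qquad\text{for }0\le v\le y_0\sup f_{0,0}.\tag{17}$$
Here $y_0$ is as in (8), and $y_0=1$ if $\nu=0$.

Let $F_\pm=r(\theta_\pm)$ and $\mathcal E=\mathbb E\max_\pm|F_\pm-\mathbb EF_\pm|$. Both functionals are $(\bar f_m,|y|\bar f_m)$-Lipschitz. By (17),
$$\mathbb E[D_{z,y}F_\pm]=\frac1m\sum_i\big[R(\theta_\pm-yf_{t_i,x^*}(z))-R(\theta_\pm)\big]\ge c_0|y|\bar f_m(z)\quad\text{if }0<\pm y\le y_0.\tag{18}$$
For $l>5\mathcal E/c_0^2$, Lemma A.2 and (8) give $\int\Psi(|y|\bar f_m/l)\,d\mu\le C$. Split the jump part of $\bar Z_m$ at $|y|\bar f_m=l$. Bound the small jumps in $L^2$ and the large jumps in $L^1$. This gives $\mathbb E|\tilde\eta(y\bar f_m)|\le Cl$, and hence $\mathbb E|\tilde\eta(y\bar f_m)|\le C\mathcal E$.

For the Gaussian part, let $T=G(\bar f_m)/\|\bar f_m\|$. By the Cameron–Martin formula,
$$\mathbb E[F_+e^{uT-u^2/2}]=\frac1m\sum_iR\big(\theta_+-u\sigma\langle f_{t_i,x^*},\bar f_m\rangle/\|\bar f_m\|\big).$$
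Letting $u\downarrow0$ and using (17), we get $Cov(F_+,T)\ge c_0\sigma\|\bar f_m\|$. The variable $F_G=\mathbb E[F_+\mid G]-\mathbb EF_+$ has variance at most $\sigma^2\|\bar f_m\|^2$. Hence
$$c_0^2\sigma^2\|\bar f_m\|^2\le\mathbb E|F_G|\cdot\mathbb E[|F_G|T^2]\le\sqrt3\,\sigma\|\bar f_m\|\,\mathcal E.$$
Adding the two parts proves $\omega_m\le C\mathcal E\le C\mathcal G_m(K)$.

*Lower bound by $\sqrt{K/m}$.* Let $X_i'$ be the first coordinate of $X_i$. An infinitely divisible law has no atoms if it has a Gaussian part or an infinite Lévy measure [18, Theorem 27.4]. This applies to $X_i'$ and to $X_i'-X_j'$ for $i\ne j$:

- In case (a), $\sigma>0$ or $\nu(\mathbb R)=\infty$, and a non-zero $L^2$ kernel differs from its translates.
- In case (b), both kernels are non-zero on sets of infinite measure.

So the $X_i'$ have no atoms and are almost surely distinct.

Choose $\theta_1$ with $R(\theta_1)\ne R(\theta_0)$. Put $\ell^*=\ell_{\theta_0}-\ell_{\theta_1}$ and $c_3=\mathbb E|\ell^*(W_1)|>0$. Partition $\mathbb R$ into finitely many intervals $O$, and set
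$$a_O=\frac1m\sum_i1\{X_i'\in O\}\ell^*(W_i)-\mathbb E[1\{X_1'\in O\}\ell^*(W_1)].$$
Give each interval a uniform sign $\varepsilon_O$ and a uniform label $j_O\in\{1,\dots,K\}$, independent of each other and of the data. For $u\in\{-1,1\}^K$, let $h_u$ equal $\theta_0$ on the intervals with $\varepsilon_Ou_{j_O}=1$, and $\theta_1$ on the others. Comparing $h_u$ with $h_{-u}$ gives
$$\max_u|r(h_u)-R(h_u)|\ge\frac12\sum_{j=1}^K\Big|\sum_{O:\,j_O=j}\varepsilon_Oa_O\Big|.$$
By Khintchine's inequality, the expectation of the right side is at least $\frac K{2\sqrt2}\,\mathbb E\big(\sum_{O:\,j_O=1}a_O^2\big)^{1/2}$.

Now refine the partition dyadically on growing bounded intervals. Eventually the $X_i'$ lie in distinct cells, and the corresponding $a_O$ tend to $\ell^*(W_i)/m$. By Fatou's lemma, the lower limit of the bound is at least
$$\frac K{2\sqrt2\,m}\,\mathbb E\Big(\sum_i\iota_i\,\ell^*(W_i)^2\Big)^{1/2}\ge\frac{Kc_3}{2\sqrt2\,m}\,\mathbb E\sqrt S.$$
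Here the $\iota_i$ are i.i.d. Bernoulli$(1/K)$ variables independent of the data, and $S=\sum_i\iota_i$. The inequality is Cauchy–Schwarz.

Since $\mathbb ES=m/K\ge1$, we have $\mathbb ES^2\le2(\mathbb ES)^2$. Hölder's inequality gives
$$\mathbb E\sqrt S\ge(\mathbb ES)^{3/2}(\mathbb ES^2)^{-1/2}\ge\sqrt{m/(2K)}.$$
Hence some deterministic partition, signs and labels give an expected maximal gap of at least $\frac{c_3}5\sqrt{K/m}$. Step functions are pointwise limits of Lipschitz functions, so dominated convergence gives the same lower bound for $\mathcal G_m(K)$. ∎

### B.3 Proofs of Section 4

**Proof of Corollary 4.1.** We have $|b_i^-|_1\le Ce^{-A\zeta-A(t_i-s')}1\{s'\le t_i\}$. Also $\sum_{i\ge0}\min(1,xe^{-Aai})\le C\log(1+x)$. So (16) gives $\kappa^*\le\frac Cm\log(1+\kappa_0)$, where
$$\kappa_0=C|y|\,e^{-A\zeta-A(t_1-s')_+}1\{s'\le t_m\},\qquad\mu(\kappa_0^2)\le Cm.$$
For $|u|\le1$ and $x\ge0$, we have $\cosh(u\log(1+x))-1\le u^2x^2/2$. The covariance decays exponentially, so $\|g\|^2+\omega_m^2\le C/m$. Lemma A.1 now yields
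$$\log\mathbb Ee^{\lambda(\Delta^*-\mathbb E\Delta^*)}\le C\lambda^2/m\qquad\text{for }0\le\lambda\le m/C.$$
If $\log(1/\delta)\le m$, Chernoff's bound and (15) give $\Delta^*\le C\sqrt{\log(7/\delta)/m}$ with probability at least $1-\delta$. Otherwise this holds because $\Delta^*\le1$. We conclude by (11) and Lemma B.1. ∎

**Proof of Proposition 4.2.**

*Upper bound.* We have $\bar f_m\le1$ and
$$\bar f_m\le\frac{C\,e^{-A\zeta-A(t_1-s')_+}}{m\min(A,1)}\,1\{s'\le t_m\}.$$
For $0<x<1$, put $A_0=C/(mx)$ and $L=\log_+(A_0/\min(A,1))$. Then $\bar f_m>x$ forces $\zeta\le L/A$ and $t_1-L/A\le s'\le t_m$. Since $\varpi(dA)\le CA^{\gamma+d}dA$, splitting the integral at $A=1$ gives
$$\Pi(\bar f_m>x)\le C\int(L/A)^d(m+L/A)\,\varpi(dA)\le C\big(mA_0^{1+\gamma}+A_0^\gamma\big)\le Cm^{-\gamma}x^{-1-\gamma}.$$
This also holds for $x\ge1$. Integrating over $y$, the function $\kappa=|y|\bar f_m$ satisfies $\mu(\kappa>x)\le Cm^{-\gamma}x^{-1-\gamma}$.

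Let $u=(m^\gamma\delta)^{-1/(1+\gamma)}$. Since $1<1+\gamma<2$, it follows that
$$\mu(\kappa^21_{\{\kappa\le u\}})\le C\delta u^2,\qquad\mu(\kappa1_{\{\kappa>u\}})\le C\delta u.$$
Split $\bar Z_m$ accordingly, and bound the two expected shortfalls by the second and the first moment. This gives $\omega_m(\delta)\le Cu$, also for $\delta=1$.

*Lower bound.* By symmetry, assume that $\nu([y_1,y_0])>0$ for some $y_1>0$, and take $F=r(\theta_+)$. For $A_1\in[2/(ma),1/a]$, let
$$B=\{A_1/2\le A\le A_1,\ \ 0\le s'\le ma/2,\ \ \zeta\le1/A_1,\ \ y_1\le y\le y_0\}.$$
The measure $\mu(B)$ is continuous in $A_1$ and of order $mA_1^{1+\gamma}$. If $c_1$ is small, we can therefore choose $A_1\asymp(\delta/m)^{1/(1+\gamma)}$ with $\mu(B)=4\delta$.

For a point of $B$, at least $1/(2aA_1)$ of the times $t_1,\dots,t_m$ lie in $(s',s'+1/A_1]$. At each of them the kernel is at least $e^{-2}$. So (18) gives $\mathbb E[D_{z,y}F]\ge x$ on $B$, for a number $x\asymp1/(mA_1)\asymp u$.

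The functional $F+D_{z,y}F$ is again $(\bar f_m,\kappa)$-Lipschitz. By Lemma A.1, its mean absolute deviation is at most $2\omega_m\le C\delta^{1/(1+\gamma)}u$. For small $c_1$, this is at most $x/4$. Markov's inequality gives
$$\mathbb P\{F+D_{z,y}F-\mathbb EF>x/2\}\ge1/2\qquad\text{for }(z,y)\in B.$$
Let $E=\{F-\mathbb EF>x/2\}$. The Mecke formula gives $\mathbb E[\eta(B)1_E]\ge2\delta$. Since $\eta(B)1_E\le1_E+\eta(B)(\eta(B)-1)$, we obtain $\mathbb P(E)\ge2\delta-16\delta^2\ge\delta$ for $\delta\le1/16$. ∎
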